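# Escaping local Pareto optima on compact Riemannian manifolds with a randomly perturbed conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods for nonconvex vector optimization can stop at strict local Pareto optima that are not globally optimal. We study smooth problems on compact Riemannian manifolds, and follow each descent step by a random step of radius $\sigma$. Suppose that the problem is generic and that some monotone scalarization, possibly nonlinear and unknown to the method, has no second-order stationary point outside an open target set. We prove that every method with sufficient decrease, including a safeguarded conjugate gradient method, then reaches the target in $O(\sigma^{-2})$ expected iterations for small $\sigma$. The constant depends on the problem, and the exponent is sharp. For generic problems with two objectives and dimension at least two, the condition is also necessary for all such methods to succeed. It holds exactly when no compact set outside the target dominates a neighborhood of itself. We also describe the accumulation points under slowly vanishing noise. For generic pairs of Rayleigh quotients and backtracking steps, they almost surely form exactly the global Pareto set, up to sign.

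## 1 Introduction

Many constrained problems become unconstrained when the feasible set is regarded as a Riemannian manifold [1]. The basic examples, such as spheres and Stiefel manifolds, are compact. Geodesically convex functions on a compact connected manifold are constant, so convexity cannot turn stationarity into optimality there.

In vector optimization, one minimizes a map $F$ with respect to the order given by a cone $K$. Descent methods [7, 10] improve all objectives at once, so the user does not have to choose a scalarization. In return, they guarantee only Pareto stationarity: the gradient of *some* weighted sum tends to zero along a subsequence.

Steepest descent was extended to vector problems on manifolds in [3]. Vector conjugate gradient methods were introduced in [16], and a recent convergence analysis is given in [17]. Chen, Fukuda and Sato [4] proposed a Riemannian version, called NVRCG. One of their experiments returns two fronts, one of which is inferior to the other. They close their paper by asking how such stationary points can be excluded.

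The inferior points in that experiment include strict local Pareto optima, so results on avoiding saddle points [6, 13, 19] do not apply. With one objective, leaving a strict local minimizer is the task of simulated annealing, which uses logarithmic cooling [8, 12]. We show that the situation is different with several objectives. A common descent step decreases every monotone scalarization, and one scalarization without spurious minimizers is enough to guide the iterates.

We follow each descent step by a random step of radius $\sigma_k$. For smooth $F$ on a compact manifold, we prove the following.

1. **Escape time.** Let $F$ be generic, and let some scalarization have no second-order stationary point outside an open set $G$. For small constant $\sigma$, every method with sufficient decrease reaches $G$ in $O(\sigma^{-2})$ expected iterations (Theorem 4.5). Methods with short steps need this order of time to leave a strict local Pareto optimum (Proposition 4.6).
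2. **From some weight to every weight.** Let $\sigma_k\downarrow0$ with $\sigma_{k+1}/\sigma_k\to1$ and $\sum\sigma_k^2=\infty$. Almost surely, a single run accumulates at a critical point of every scalarization. For generic $F$ and sufficient decrease, these points can be taken second-order stationary (Theorem 4.7).
3. **An exact criterion.** For generic problems with two objectives and dimension at least two, either the scalarization in item 1 exists, or a compact set outside $G$ dominates a neighborhood of itself. In the second case, for small $\sigma$, some method with sufficient decrease never reaches $G$ (Theorem 4.12). For general cones, we give an exact criterion at each fixed $\sigma$ for the class of all descent methods (Proposition 4.9).

The closest earlier work is that of Schäffler, Schultz and Weinzierl [20]. They add Brownian noise to the multiobjective steepest descent flow and prove recurrence at a fixed noise level. We use bounded noise and determine the behavior as it tends to zero. The idea that additional objectives can remove local optima is due to Knowles, Watson and Corne [14]. Grimme, Kerschke and Trautmann [11] observed experimentally that one can often slide out of a locally efficient set. Other methods move along the Pareto set under an extra criterion [24] or use global descent techniques [2]. Our traps are a continuous analogue of the Pareto local optimum sets in [18].

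Our bounds concern the dependence on $\sigma$. We do not claim that their constants are polynomial in the dimension, or that the method is faster than multistart. The necessity statements concern a class of methods, not each member of it.

Section 2 collects definitions, and Section 3 states the method. Section 4 contains the analysis. Section 5 treats two test problems of [4], and Section 6 concludes.

## 2 Preliminaries

Throughout, $\mathcal M$ is a compact $n$-dimensional Riemannian manifold without boundary, $R:T\mathcal M\to\mathcal M$ is a retraction, and $F:\mathcal M\to\mathbb R^m$. All these data are $C^\infty$. The letter $c$ denotes positive constants that may change from line to line.

The cone $K\subset\mathbb R^m$ is closed, convex and pointed, with nonempty interior. We write $z\preceq z'$ if $z'-z\in K$, and say that $z$ *dominates* $z'$. Equality is allowed. Points of $\mathcal M$ are compared through $F$. A point is a *strict local Pareto optimum* if no other nearby point dominates it.

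Let $C$ be a compact set of unit vectors generating the dual cone $K^*$. Fix $e\in\operatorname{int}K$ with $0<e_0\le\langle w,e\rangle\le1$ for all $w\in C$. Put
$$
\varphi(z)=\max_{w\in C}\langle w,z\rangle,\qquad
v(x)=\operatorname*{arg\,min}_{d\in T_x\mathcal M}\Big\{\varphi(\mathrm DF(x)d)+\tfrac12\|d\|^2\Big\}.
$$
We use the following standard facts [3, 10]. The field $v$ is continuous, $\varphi(\mathrm DF(x)v(x))=-\|v(x)\|^2$, and $v(x)=-\operatorname{grad}\langle w,F\rangle(x)$ for some $w\in\operatorname{conv}C$. The zeros of $v$ are the *$K$-critical* points. They include all local weak Pareto optima.

**Definition 2.1.** A *utility* is a smooth function $u:\mathbb R^m\to\mathbb R$ with $\nabla u\in K^*$ everywhere. It is *strict* if $\nabla u\in w_0+K^*$ for some fixed $w_0\in\operatorname{int}K^*$. A *scalarization* is a function $g=u\circ F$, where $u$ is a utility. A point is *second-order stationary* for $g$ if the gradient vanishes and the Hessian is positive semidefinite there.

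**Definition 2.2.** A scalarization $g=u\circ F$ is *regular* if $u$ is strict, $g$ is a Morse function, and each critical point $p$ other than a local minimizer satisfies one of the following conditions.

- **(R1)** $\operatorname{Hess}g(p)$ is positive definite on $\ker\mathrm DF(p)$. The kernel may be zero.
- **(R2)** $\mathrm DF(p)$ has rank $m-1$, $\operatorname{Hess}g(p)$ is nondegenerate on its kernel, and $p$ is the only $K$-critical point in $F^{-1}(F(p))$.

Suppose that the rank and Hessian conditions in (R2) hold. Let $\Pi$ be the orthogonal projection onto $e^\perp$. The range of $\mathrm DF(p)$ is $\nabla u(F(p))^\perp$, which does not contain $e$. Hence $s=\Pi F$ can be completed to local coordinates $(s,\zeta)$. For fixed $s$, the value of $F$ moves parallel to $e$, so
$$
\partial_\zeta\langle w,F\rangle=\frac{\langle w,e\rangle}{\langle\nabla u(F),e\rangle}\,\partial_\zeta g. \tag{1}
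$$
The points near $p$ at which $\mathrm DF$ is not onto are the solutions of $\partial_\zeta g=0$. By the implicit function theorem they form a graph over $s$, which we take to be $\{\zeta=0\}$. We call these *fold coordinates*.

In particular, $F$ is injective on its $K$-critical points near $p$, and this persists under small perturbations. By compactness, regularity is therefore an open condition on $F$ and on strict $u$.

**Lemma 2.3.** *For $F$ in a residual subset of $C^\infty(\mathcal M,\mathbb R^m)$, every scalarization is a $C^2$ limit of regular ones.*

*Proof.* Some countable family of strict utilities is dense among all utilities in $C^2_{\rm loc}$. By openness, it suffices to show that regularity is dense in $F$ for each fixed strict $u$.

The map $(u,\Pi)$ is a diffeomorphism, so $g$ and $\Pi F$ can be perturbed independently. Make $g$ a Morse function. Then perturb $\Pi F$ so that, at each critical point $p$ of $g$, its derivative has maximal rank and $\operatorname{Hess}g(p)$ is nondegenerate on its kernel. If $n\le m-1$, this gives (R1).

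If $n\ge m$, choose a smooth $\chi\ge0$ that vanishes exactly on a small closed neighborhood of $p$ inside the fold chart. Add $\chi z$ to $(g,\Pi F)$. By parametric transversality, for almost every small $z$, the value at $p$ is a regular value on $\{\chi>0\}$. This gives (R2) at $p$. Treat the critical points in turn, using openness. ∎

We call such $F$ *generic*. For two objectives, further generic conditions are added in Section 4.5.

**Definition 2.4.** A nonempty compact set $W\subset\mathcal M$ is

- a *trap* if $F(N)\subset F(W)+K$ for some neighborhood $N$ of $W$;
- *saturated* if every scalarization attains its minimum over $W$ at one of its second-order stationary points on $\mathcal M$.

Every trap is saturated, because a minimizer over $W$ is a minimizer over $N$. For $m=1$, every local minimizer is a trap. For $m\ge2$, a local Pareto optimum is usually not a trap, since it is incomparable with some of its neighbors.

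## 3 Perturbed vector Riemannian conjugate gradient method

Fix $0<c_1<c_2<1$, and put $\psi_k(t)=\varphi\big(\frac{d}{dt}F(R_{x_k}(td_k))\big)$. The Wolfe conditions of [4] are
$$
F(R_{x_k}(td_k))\preceq F(x_k)+c_1t\,\psi_k(0)e,\qquad \psi_k(t)\ge c_2\psi_k(0). \tag{2}
$$
Below, $\beta_k$ is any conjugate gradient parameter, and $\mathcal T^{k-1}:T_{x_{k-1}}\mathcal M\to T_{x_k}\mathcal M$ is any transport.

**Algorithm 1 (perturbed NVRCG).**

- **Step 0.** Choose $x_0$, $\alpha\in(0,1]$ and radii $\sigma_k\in[0,1]$. Set $k=0$.
- **Step 1.** Compute $v_k=v(x_k)$. If $v_k=0$, set $d_k=0$ and $y_k=x_k$, and go to Step 4.
- **Step 2.** Set $d_k=v_k+\beta_k\mathcal T^{k-1}(d_{k-1})$ if this vector is defined and satisfies $\psi_k(0)\le-\alpha\|v_k\|^2$ and $\alpha\|d_k\|\le\|v_k\|$. Otherwise set $d_k=v_k$.
- **Step 3.** Choose $t_k$ satisfying (2), or backtrack through $1,\frac12,\frac14,\dots$ until the first inequality in (2) holds. Set $y_k=R_{x_k}(t_kd_k)$.
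- **Step 4.** Draw $\xi_k$ uniformly from the unit ball of $T_{y_k}\mathcal M$, and set $x_{k+1}=R_{y_k}(\sigma_k\xi_k)$. Increase $k$ and return to Step 1.

**Lemma 3.1.** *There are $a,b>0$, independent of $(\beta_k)$ and $(\sigma_k)$, such that*
$$
F(y_k)\preceq F(x_k)-a\|v(x_k)\|^2e, \tag{3}
$$
*and, if backtracking is used,*
$$
\operatorname{dist}(x_k,y_k)\le b\|v(x_k)\|. \tag{4}
$$

*Proof.* Let $L$ be a common Lipschitz constant of the maps $\mathrm D(F\circ R_x)$ on unit balls. If $t\|d_k\|\le1$ and $t<(1-c_2)\alpha^3/L$, then
$$
\psi_k(t)\le\psi_k(0)+Lt\|d_k\|^2<c_2\psi_k(0).
$$
For these $t$, the first condition in (2) holds and the second fails. Since $\|d_k\|$ is bounded, $t_k$ is bounded away from zero, which gives (3). With backtracking, $t_k\le1$, which gives (4). ∎

The analysis uses nothing else about the algorithm. A *descent process with constant $a\ge0$* is a sequence $(x_k,y_k)$, adapted to a filtration $(\mathcal F_k)$, that satisfies (3) and Step 4, with $\xi_k$ uniform conditionally on $\mathcal F_k$. It has *sufficient decrease* if $a>0$, and *short steps* if (4) holds. We write $\tau_G=\inf\{k:y_k\in G\}$.

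Since $\xi_k$ has mean zero, (3) and Taylor's formula give
$$
a\sum_{k=1}^N\mathbb E\|v(x_k)\|^2=O\Big(1+\sum_{k<N}\sigma_k^2\Big).
$$
Thus, unlike a random walk, a process with sufficient decrease and small noise is nearly stationary at most iterations of a long run.

## 4 Global convergence analysis

Call the radii *$\eta$-slow* if
$$
(1-\eta)\sigma_k\le\sigma_{k+1}\le\sigma_k\le\eta\quad\text{for all }k,\qquad \sum_k\sigma_k^2=\infty .
$$
Small positive constant radii are an example.

Fix $a\ge0$. For Borel sets $X,Y\subset\mathcal M$, write $X\rightsquigarrow Y$ if there are $\eta,\rho,T>0$ with the following property. For every descent process with constant $a$ and $\eta$-slow radii, and every $k$,
$$
\mathbb P\Big(\exists\,l\ge k:\ y_l\in Y,\ \sum_{k\le j<l}\sigma_j^2\le T\ \Big|\ \mathcal F_k\Big)\ge\rho
\quad\text{on }\{y_k\in X\}.
$$
The inequality extends to stopping times, so $\rightsquigarrow$ is transitive. It is also preserved by finite unions of the sets $X$. The important point is that $\rho$ does not deteriorate as the noise becomes small.

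### 4.1 Crossing regular levels

**Lemma 4.1.** *Let $a\ge0$, let $g$ be a scalarization, and let $\ell\in\mathbb R$. If an open set $O$ contains all critical points of $g$ with value at most $\ell$, then $\{g\le\ell\}\rightsquigarrow O$.*

*Proof.* By compactness, there are $\gamma,\delta>0$ with
$$
\{g\le\ell+\delta,\ \|\operatorname{grad}g\|<\gamma\}\subset O.
$$
Choose $L>0$ such that $g(R_y(\xi))\le g(y)+\langle\operatorname{grad}g(y),\xi\rangle+L\|\xi\|^2$ for $\|\xi\|\le1$. We use the classical exponential test function
$$
\phi=\exp(-\theta g),\qquad \theta=8(n+2)L/\gamma^2 .
$$

The descent step cannot decrease $\phi$. The vector $\xi_j$ is symmetric, with covariance $I/(n+2)$. Suppose that $\|\operatorname{grad}g(y_j)\|\ge\gamma$ and $\theta L\sigma_j^2\le1/4$. Then $\cosh t\ge1+t^2/2$ gives
$$
\mathbb E[\phi(y_{j+1})\mid\mathcal F_j]
\ge(1-\theta L\sigma_j^2)(1+4\theta L\sigma_j^2)\phi(y_j)
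\ge(1+2\theta L\sigma_j^2)\phi(y_j).
$$

Let $g(y_k)\le\ell$, and let $\nu$ be the first $j\ge k$ with $\|\operatorname{grad}g(y_j)\|<\gamma$. Conditionally on $\mathcal F_k$, optional stopping gives
$$
\mathbb E\sum_{k\le j<\nu}\sigma_j^2\le T_0:=\frac{\max\phi}{2\theta L\min\phi}.
$$
Hence $\nu<\infty$ almost surely, and $\mathbb E\phi(y_\nu)\ge\exp(-\theta\ell)$. It follows that
$$
\mathbb P\big(g(y_\nu)\le\ell+\delta\big)\ge2\rho:=\frac{\exp(-\theta\ell)-\exp(-\theta(\ell+\delta))}{\max\phi}.
$$
Markov's inequality completes the proof with $T=T_0/\rho$. ∎

### 4.2 Passing saddle points of a scalarization

Let $g$ be regular. For small $w\in\mathbb R^m$, the function $g_w=g+\langle w,F\rangle$ is also regular. Its critical points are smooth continuations $q(w)$ of the critical points $q$ of $g$. Put $\lambda_q(w)=g_w(q(w))$, and consider the condition

**(N)** the sign, positive, negative or zero, of each difference $\lambda_q-\lambda_{q'}$ is constant near $w=0$.

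This condition holds after replacing $g$ by a suitable $g_w$ with $w$ arbitrarily small. Indeed, the boundaries of the finitely many closed sets $\{\lambda_q=\lambda_{q'}\}$ are nowhere dense.

In case (R1), we pass the saddle point by changing the scalarization. The process itself is unchanged.

**Lemma 4.2.** *Assume (N). Let $p$ be a critical point that satisfies (R1) and is not a local minimizer. Then $X\rightsquigarrow\{g\le g(p)-\delta\}$ for some neighborhood $X$ of $p$ and some $\delta>0$.*

*Proof.* Put $H=\operatorname{Hess}g(p)$ and $\mathcal N=\ker\mathrm DF(p)$. The decomposition $T_p\mathcal M=\mathcal N\oplus H^{-1}(\mathcal N^\perp)$ is $H$-orthogonal. By (R1), $H$ has a negative direction in the second summand. Thus some $\omega=\mathrm DF(p)^*w$ satisfies $\langle\omega,H^{-1}\omega\rangle<0$. For small $s>0$,
$$
\lambda_p(sw)=g_{sw}(p)-\tfrac12s^2\langle\omega,H^{-1}\omega\rangle+O(s^3)>g_{sw}(p).
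$$
Choose $\ell$ strictly between $g_{sw}(p)$ and $\lambda_p(sw)$. Then $X=\{g_{sw}\le\ell\}$ is a neighborhood of $p$.

By (N), every critical point $q(sw)$ in $X$ has $g(q)<g(p)$. Take $\delta$ smaller than all gaps between distinct critical values of $g$. For small $s$, these points lie in $\{g<g(p)-\delta\}$. Apply Lemma 4.1 to $g_{sw}$. ∎

The remaining case uses sufficient decrease.

**Lemma 4.3.** *Let $a>0$, and let the critical point $p$ satisfy (R2) but not (R1). Then the conclusion of Lemma 4.2 holds.*

*Proof.* **A local scalarization.** In fold coordinates, define
$$
\tilde u(z)=u(z)-g(\Pi z,0)
$$
for $z$ near $F(p)$, and put $h=\tilde u\circ F$. Then $\nabla\tilde u(F(p))=\nabla u(F(p))\in\operatorname{int}K^*$.

Near $p$ we have $h=g(s,\zeta)-g(s,0)$. Hence $|h|+\|\operatorname{grad}h\|^2=O(|\zeta|^2)$, while (1) gives $\|v\|\ge c|\zeta|$. Moreover, $\operatorname{Hess}h(p)$ has a negative eigenvalue. Choose open neighborhoods $N_0,N_1$ of $p$, with $\overline{N_0}\subset N_1$, such that these estimates hold on $N_1$ and $\mathrm D^2(h\circ R_y)(0)$ has an eigenvalue at most $-c$ for all $y\in N_1$.

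Let $Z=\{\|F-F(p)\|\le2r\}$. For small $r$, the gradient $\nabla\tilde u$ stays in $\operatorname{int}K^*$ on the corresponding closed ball, and (R2) gives $\|v\|\ge c$ on $Z\setminus N_0$. Therefore
$$
\|v\|^2\ge c\big(|h|+\|\operatorname{grad}h\|^2\big)\quad\text{on }Z. \tag{5}
$$

**Two one-step estimates.** Write $h_j=h(y_j)$. Suppose that $F(y_j)$ and $F(y_{j+1})$ are within $r$ of $F(p)$, and that $\eta$ is small. With $x=x_{j+1}$, inequalities (3) and (5) give, for some $\kappa\in(0,1)$,
$$
h_{j+1}\le h(x)-\kappa|h(x)|-\kappa\|\operatorname{grad}h(x)\|^2 .
$$
Taylor's formula gives $h(x)=h_j+O(\sigma_j\|\operatorname{grad}h(x)\|+\sigma_j^2)$. By Young's inequality, there is $M>0$ with
$$
h_{j+1}\le h_j-\kappa|h_j|+M\sigma_j^2. \tag{6}
$$

There is also an event determined by $y_j$ and $\xi_j$, of conditional probability at least some $\rho_1>0$, on which
$$
h_{j+1}\le h_j-\kappa_1\sigma_j^2 \tag{7}
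$$
for a constant $\kappa_1>0$. If $y_j\in N_1$, the quadratic Taylor term of $h(R_{y_j}(\sigma_j\xi))$ is at most $-c\sigma_j^2$ on a symmetric set of $\xi$ whose volume is bounded below. On at least half of this set the linear term is nonpositive, and the remainder is $O(\sigma_j^3)$. If $y_j\notin N_1$, then $\|v(x_{j+1})\|\ge c$, and (7) always holds.

**Confinement.** Since $u$ is strict, $u(z+z')-u(z)\ge c\|z'\|$ for $z'\in K$. Thus, for small $\delta>0$,
$$
F(y)\preceq F(p)+\delta e,\quad g(y)>g(p)-\delta
\quad\Longrightarrow\quad \|F(y)-F(p)\|\le r .
$$
Let $X=\{F\preceq F(p)+\frac12\delta e\}$ and $y_k\in X$. Put $J=\lceil A\log(1/\sigma_k)\rceil$, with a constant $A$ fixed below.

The next $J$ perturbations change $F$ by $O(J\sigma_k)$ in total. For small $\eta$, we therefore have $F(y_j)\preceq F(p)+\delta e$ for $k\le j\le k+J$. Unless the process reaches $\{g\le g(p)-\delta\}$ in this period, the estimates above apply throughout it. Suppose that it does not reach this set.

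**Escape.** Put $r_j=\max\{h_j,0\}/\sigma_j^2$. For small $\eta$, (6) gives
$$
r_{j+1}\le(1-\kappa/2)r_j+2M.
$$
At a deterministic index $k_1=k+O(\log(1/\sigma_k))$, we thus have $r_{k_1}\le M_1:=1+4M/\kappa$.

Let $J_2=\lceil2(M_1+2M/\kappa)/\kappa_1\rceil$, and require $(1-\eta)^{2J_2}\ge1/2$. If the event in (7) occurs at the next $J_2$ steps, then
$$
h_{k_1+J_2}\le-(2M/\kappa)\sigma_{k_1}^2 .
$$
From then on, (6) gives $h_{j+1}\le(1+\kappa/2)h_j<0$. Since $\log(1/\sigma_{k_1})=O(\log(1/\sigma_k))$, the number $|h_j|$ exceeds $\max_Z|h|$ after $O(\log(1/\sigma_k))$ further steps.

Choose $A$ to cover these three phases, and then choose $\eta$ small. We obtain a contradiction whenever the $J_2$ events occur. The process therefore reaches $\{g\le g(p)-\delta\}$ within $J$ steps with probability at least $\rho_1^{J_2}$. Finally, $J\sigma_k^2\le1$ for small $\eta$. ∎

**Proposition 4.4.** *Let $a>0$, let $g$ be regular, and let $\ell$ be a regular value of $g$. If an open set $O$ contains all local minimizers of $g$ with value below $\ell$, then $\{g\le\ell\}\rightsquigarrow O$.*

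*Proof.* After slightly increasing $\ell$ and replacing $g$ by a nearby $g_w$, we may assume (N). We use induction on the number of critical values below $\ell$. If there are none, $\{g\le\ell\}$ is empty.

Otherwise, let $\ell_0$ be the largest one. For all small $\delta>0$, induction gives $\{g\le\ell_0-\delta\}\rightsquigarrow O$. Every critical point with value at most $\ell_0$ now has a neighborhood $X$ with $X\rightsquigarrow O$. This is immediate for local minimizers and for points below level $\ell_0$. For the remaining points it follows from Lemmas 4.2 and 4.3. Lemma 4.1 and transitivity finish the proof. ∎

### 4.3 Escape time and accumulation points

**Theorem 4.5.** *Let $a>0$, and let $G\subset\mathcal M$ be open. Assume one of the following.*

1. *Some regular scalarization has all its local minimizers in $G$.*
2. *$F$ is generic, and some scalarization has no second-order stationary point outside $G$.*

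*Then there are $B,\eta>0$ such that every descent process with constant $a$ and constant radius $0<\sigma\le\eta$ satisfies*
$$
\mathbb E\,\tau_G\le B\sigma^{-2}.
$$

*Proof.* Having no second-order stationary point in a given compact set is a $C^2$-open condition. Hence case 2 reduces to case 1 by Lemma 2.3. Proposition 4.4 gives $\mathcal M\rightsquigarrow G$. Each block of $\lceil T/\sigma^2\rceil$ iterations therefore reaches $G$ with conditional probability at least $\rho$. ∎

The exponent cannot be improved.

**Proposition 4.6.** *Let $p$ be a strict local Pareto optimum, let $N$ be a neighborhood of $p$, and fix $b$ in (4). There are $\epsilon>0$ and a neighborhood $X$ of $p$ with the following property. If a descent process with short steps starts in $X$, and $\sum_{j<J}\sigma_j^2\le\epsilon$ with $J\le\infty$, then it stays in $N$ up to time $J$ with probability at least $1/2$.*

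*Proof.* Choose a closed ball in $N$, with center $p$ and radius $r$, in which no other point dominates $p$. Since $v(p)=0$, there is $r_1<r/2$ such that $b\|v\|<r/2$ within distance $r_1$ of $p$. By compactness, for some $\delta>0$, no point with $r_1\le\operatorname{dist}(x,p)\le r$ satisfies $F(x)\preceq F(p)+\delta e$.

We have
$$
F(y_j)\preceq F(x_j)\preceq F(x_0)+\sum_{i<j}\big(F(x_{i+1})-F(y_i)\big).
$$
The sum is a martingale with second moment $O(\epsilon)$, plus a remainder of size $O(\epsilon)$. Take $X$ and $\epsilon$ small. By Doob's inequality, with probability at least $1/2$, all iterates up to time $J$ satisfy $F\preceq F(p)+\delta e$. On this event they cannot enter the annulus, and neither kind of step is long enough to jump over it. ∎

If $p\notin\overline G$, this gives $\mathbb E\tau_G\ge c\sigma^{-2}$ for small $\sigma$. It also shows that the unperturbed backtracking method stays near $p$ from an open set of starting points, and that the divergence condition below cannot be dropped.

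**Assumption 1.** The radii decrease to zero, $\sigma_{k+1}/\sigma_k\to1$, and $\sum_k\sigma_k^2=\infty$.

For example, one can take $\sigma_k=(k+1)^{-1/2}$. Under Assumption 1, the sequences $(x_k)$ and $(y_k)$ have the same set $\Omega$ of accumulation points.

**Theorem 4.7.** *Consider a descent process satisfying Assumption 1.*

1. *Almost surely, every scalarization attains its minimum over $\Omega$ at one of its critical points. In particular,*
$$
\liminf_{k\to\infty}\|\operatorname{grad}\langle w,F\rangle(x_k)\|=0\quad\text{for all }w\in K^*.
$$
2. *If $a>0$ and $g$ is regular, then almost surely $g$ attains its minimum over $\Omega$ at one of its local minimizers on $\mathcal M$.*
3. *If $a>0$ and $F$ is generic, then $\Omega$ is almost surely saturated.*

*Proof.* Suppose that $X\rightsquigarrow Y$. The radii are eventually $\eta$-slow. Fix $N$. At every sufficiently late visit to $X$, the conditional probability of a visit to $Y$ after time $N$ is at least $\rho$. By Lévy's zero–one law, almost surely, infinitely many visits to $X$ imply infinitely many visits to $Y$.

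For a fixed $g$, apply this to Lemma 4.1, using countably many levels and shrinking neighborhoods. Almost surely, for each rational $\ell>\min_\Omega g$, the set $\Omega$ contains a critical point with value at most $\ell$. Let $\ell$ decrease to the minimum. This proves the first assertion for $g$. Proposition 4.4 proves the second in the same way.

Now use a countable $C^2$-dense family of scalarizations, chosen regular in case 3. If $g_i\to g$ in $C^2$, then accumulation points of minimizers of $g_i$ over $\Omega$ minimize $g$ over $\Omega$. First- and second-order stationarity also pass to the limit. ∎

**Corollary 4.8.** *Let $P$ be a compact set of weak Pareto optima, with a neighborhood that contains no other $K$-critical point. Suppose that some regular scalarization has all its local minimizers in $P$. Under Assumption 1, every descent process with sufficient decrease and short steps satisfies $\operatorname{dist}(x_k,P)\to0$ almost surely.*

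*Proof.* We use the merit function (see [21])
$$
V(x)=\max_{x'\in\mathcal M}\min_{w\in C}\langle w,F(x)-F(x')\rangle .
$$
It is Lipschitz and nonnegative, and its zeros are the weak Pareto optima. By (3), $V(y_k)\le V(x_k)-ae_0\|v(x_k)\|^2$.

Choose a compact neighborhood $N$ of $P$ on which both $V$ and $v$ vanish exactly on $P$. The neighborhoods $N_\epsilon=N\cap\{V\le\epsilon\}$ shrink to $P$. By (4), there is $\epsilon_0>0$ such that, for large $k$, $y_k\in N_{\epsilon_0}$ implies $x_{k+1},y_{k+1}\in N$.

For $0<\epsilon\le\epsilon_0$, the norm of $v$ is bounded below on $N\cap\{V\ge\epsilon\}$. Thus there is $c_\epsilon>0$ such that, for large $k$ with $y_k\in N_{\epsilon_0}$,
$$
V(y_{k+1})\le\max\{\epsilon,\ V(y_k)-c_\epsilon\}.
$$
By Theorem 4.7, the process visits $N_{\epsilon_0}$ infinitely often. It therefore eventually stays there, and $V(y_k)\to0$. ∎

### 4.4 Existence of a suitable scalarization

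The next two results hold for every smooth $F$ and every cone. They are alternatives between a Lyapunov function and an obstructing set, in the spirit of Conley [5].

Say that a continuous function $g$ *improves* $y$ at radius $\sigma$ if $\min_{\|\xi\|\le1}g(R_y(\sigma\xi))<g(y)$.

**Proposition 4.9.** *Fix a constant radius $\sigma>0$ and an open set $G$. Every descent process with constant $a=0$ reaches $G$ almost surely if and only if some scalarization improves every point outside $G$.*

*Proof.* Suppose that such a $g$ exists. By compactness, each perturbation from outside $G$ lowers $g$ by a fixed amount with probability bounded below. Since $g$ is bounded, $\tau_G<\infty$ almost surely.

Suppose that none exists. The set of points improved by a given function is open. By compactness and Zorn's lemma, there is a minimal compact $W\subset\mathcal M\setminus G$ that no scalarization improves everywhere. It is nonempty. Put
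$$
W'=\{y\in W:F(R_y(\sigma\xi))\in F(W)+K\text{ for all }\|\xi\|\le1\}.
$$

If $W'\ne W$, some scalarization $g_1$ improves every point of an open set $O\supset W'$. The function $g_0=-\operatorname{dist}(F,F(W)+K)$ is nonpositive, vanishes on $W$, and improves $W\setminus O$ by a uniform margin. For large $A$, the function $g_1+Ag_0$ therefore improves all of $W$. It is a continuous, $K$-nondecreasing function of $F$. Mollification gives a scalarization that improves all of $W$, a contradiction.

Hence $W'=W$. Start in $W$, and always let $y_k$ be a measurably selected point of $W$ that dominates $x_k$. This process has $\tau_G=\infty$. ∎

**Proposition 4.10.** *For a compact set $X\subset\mathcal M$, exactly one of the following holds: some scalarization has no second-order stationary point in $X$, or $X$ contains a saturated set.*

*Proof.* The two statements are clearly incompatible. Suppose that the first fails. By compactness and Zorn's lemma, there is a minimal compact $W\subset X$ containing a second-order stationary point of every scalarization. We show that $W$ is saturated.

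Otherwise, some scalarization $g_0$ has no second-order stationary point among its minimizers over $W$. By Sard's theorem, it has a regular value $\ell>\min_Wg_0$ such that $W\cap\{g_0\le\ell\}$ contains no such point. By minimality, some scalarization $g_1$ has no second-order stationary point in $W\cap\{g_0\ge\ell\}$.

For each $\theta>0$, the scalarization
$$
g_1-\theta^{-1}\exp(-\theta(g_0-\ell))
$$
has a second-order stationary point $p_\theta\in W$. Put $t_\theta=\exp(-\theta(g_0(p_\theta)-\ell))$. At $p_\theta$ we have
$$
\mathrm Dg_1+t_\theta\mathrm Dg_0=0,\qquad
\operatorname{Hess}g_1+t_\theta\operatorname{Hess}g_0\ \ge\ \theta t_\theta\,\mathrm Dg_0\otimes\mathrm Dg_0. \tag{8}
$$
Let $\theta\to\infty$ along a sequence with $p_\theta\to p$ and $t_\theta\to t\in[0,\infty]$.

If $t=0$, then $g_0(p)\ge\ell$ and $p$ is second-order stationary for $g_1$. This contradicts the choice of $g_1$.

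If $t>0$, then $g_0(p)\le\ell$. Dividing the inequality in (8) by $\theta t_\theta$ gives $\mathrm Dg_0(p)=0$. Since $\ell$ is a regular value, $g_0(p)<\ell$, and so $t=\infty$. Dividing by $t_\theta$ now gives $\operatorname{Hess}g_0(p)\ge0$. This contradicts the choice of $\ell$. ∎

### 4.5 Two objectives

Let $n\ge2$, $K=\mathbb R^2_+$ and $F=(f_1,f_2)$. Put $\Sigma=\{\operatorname{rank}\mathrm DF<2\}$. The classical theory of maps to the plane and multijet transversality [9, 15, 23] show that the following properties hold on a residual set. In this subsection, *generic* includes them.

- **(G1)** $\Sigma$ is a compact smooth curve on which $\mathrm DF$ has rank one. It consists of folds and finitely many cusps. The map $F|_\Sigma$ is injective, except for finitely many transversal crossings of two fold arcs.
- **(G2)** Each $f_i$ is a Morse function with distinct critical values. Its critical points are folds and are not involved in crossings.
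- **(G3)** At no cusp does $f_i$ take one of its critical values.

At a fold, $F|_\Sigma$ is an immersion tangent to the range of $\mathrm DF$. If $w\ne0$ annihilates that range, then $\operatorname{Hess}\langle w,F\rangle$ is nondegenerate on $\ker\mathrm DF$. At a cusp, the two branches of $F(\Sigma)$ leave in the same direction, tangent to the range of $\mathrm DF$.

**Proposition 4.11.** *Under (G1)–(G3), every saturated set $\Omega$ contains a trap $W$ with $F(W)+K=F(\Omega)+K$.*

*Proof.* Let $Y$ be the set of minimal points of $F(\Omega)$, and put $U=Y+K=F(\Omega)+K$.

**Step 1: a touching property.** Let $z\in Y$. Choose a smooth nondecreasing $\chi\ge0$ that vanishes exactly on $(-\infty,0]$. The utility
$$
u_z(z')=\chi(z'_1-z_1)+\chi(z'_2-z_2)
$$
is flat at $z$ and positive on $F(\Omega)\setminus\{z\}$. Apply saturation to $u_z(z')+\epsilon(z'_1+z'_2)$, and let $\epsilon\downarrow0$. This shows that $z\in F(\Sigma\cap\Omega)$. We also have:

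**(T)** If a utility $u$ has a local minimum over $Y$ at $z$, then $z$ is the image of a second-order stationary point of $u\circ F$.

Indeed, by compactness and minimality, points of $F(\Omega)$ near $z$ are dominated by points of $Y$ near $z$. So $z$ is a local minimizer of $u$ over $F(\Omega)$. For large $A$, it is the only global minimizer of $u+Au_z$ there. Saturation gives (T).

**Step 2: ends.** Call $z\in Y$ a *right end* if the second coordinate has a local minimum over $Y$ at $z$. Define *left ends* using the first coordinate. By (T) and (G2), a right end is the image of a local minimizer of $f_2$, and a left end is the image of a local minimizer of $f_1$. By (G1) and (G2), no point is both. In particular, $Y$ has no isolated point.

Let $z\in\overline Y\setminus Y$. It is dominated by some $z'\in Y$. The inequality cannot be strict in both coordinates, since $z'$ would then dominate points of $Y$ near $z$. Suppose that $z'_1=z_1$ and $z'_2<z_2$. Then $z'$ is a left end, since otherwise a point of $Y$ near $z'$ would be smaller than $z$ in both coordinates. The other case is symmetric. Thus some coordinate $z_i$ is a critical value of $f_i$.

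**Step 3: arcs.** Remove from $F(\Sigma)$ the crossings, the images of cusps, and the points with a coordinate $z_i$ equal to a critical value of $f_i$. This removes finitely many points, because both objectives are strictly monotone along $\Sigma$ between cusps and their critical points. What remains is a finite union of disjoint open arcs $\Gamma$. Each is the graph of a smooth function with nonzero derivative, and has a unique lift to $\Sigma$.

By Step 2, $Y\cap\Gamma$ is closed in $\Gamma$, and each of its points is approached within $Y\cap\Gamma$ from both sides. It is therefore empty or all of $\Gamma$. Let $W$ be the union of the closures of the lifts of the arcs contained in $Y$. Then $W\subset\Omega$, $F(W)=\overline Y$, and $F(W)+K=U$.

The set $W$ contains no cusp. By (G3) and Step 2, the image of such a cusp would lie in $Y$. Since both branches leave in the same direction, it would be an end. This contradicts (G1) and (G2).

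Write an arc in $Y$ as $z_2=\gamma(z_1)$, where $\gamma'<0$. Apply (T) to a utility that locally equals $z_2-\gamma(z_1)$. This shows that $\operatorname{Hess}\langle w,F\rangle$ is positive semidefinite on $\ker\mathrm DF$ along the lift, where $w\in K$ is the unit normal. By continuity and the fold condition, it is positive definite on the kernel at every $p\in W$.

Fix $p\in W$ and its normal $w$. The function $f_1-f_2$ is a submersion at $p$. On each of its nearby level sets, $\langle w,F\rangle$ has a unique minimizer near $p$. This minimizer lies in $\Sigma$. It dominates the nearby points of its level set, on which $F$ varies parallel to $(1,1)$. It remains only to prove that $F$ maps a neighborhood of $p$ in $\Sigma$ into $U$.

**Step 4: continuation of an arc.** Put $z=F(p)$. One half-branch $\Sigma_-$ at $p$ maps into $Y$. By symmetry, assume that its image lies to the left of $z$, and hence above it. Let $\Sigma_+$ be the other half-branch.

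Suppose first that $z\notin Y$. The point $z'$ of Step 2 must lie directly below $z$, since otherwise it would dominate $F(\Sigma_-)$ near $z$. It is the image of a critical point of $f_1$. By (G2), $p$ is not critical for $f_1$. Hence $f_1>z_1$ on $\Sigma_+$, and $z'$ dominates $F(\Sigma_+)$ near $z$.

If $z$ is a right end, then $p$ is a local minimizer of $f_2$ and is not critical for $f_1$. Hence $z$ dominates $F(\Sigma_+)$ near $z$.

Otherwise, some half-branch to the right of $z$ lies in $Y$. If it is $F(\Sigma_+)$, we are done. If not, $z$ is a crossing. Let $\mu$ be the slope of the arc through $p$, and $\mu'$ the slope of the other arc. They are negative and distinct.

If $\mu<\mu'$, choose $\mu''\in(\mu,\mu')$. Near $z$, the set $Y$ consists of $z$ and the two half-branches just described, so $z_2-\mu''z_1$ has a local minimum over $Y$ at $z$. By (T), an arc through $z$ has slope $\mu''$, which is impossible. Thus $\mu>\mu'$. Then $F(\Sigma_+)$ lies above the other arc near $z$, and so it lies in $U$. ∎

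**Theorem 4.12.** *Let $n\ge2$, $K=\mathbb R^2_+$, and let $F$ be generic. For every open set $G\subset\mathcal M$, the following statements are equivalent.*

1. *$\mathcal M\setminus G$ contains no trap.*
2. *Some scalarization has no second-order stationary point outside $G$.*
3. *For every $a>0$, there are $B,\eta>0$ such that every descent process with constant $a$ and constant radius $0<\sigma\le\eta$ satisfies $\mathbb E\tau_G\le B\sigma^{-2}$.*
4. *For every $a>0$, there are arbitrarily small constant radii for which every descent process with constant $a$ reaches $G$ with positive probability.*

*Moreover, under Assumption 1 and sufficient decrease, the set $\Omega$ of accumulation points almost surely contains a trap $W$ with $F(W)+K=F(\Omega)+K$.*

*Proof.* Propositions 4.10 and 4.11 give $1\Rightarrow2$. Theorem 4.5 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate.

To prove $4\Rightarrow1$, let $W\subset\mathcal M\setminus G$ be a trap with neighborhood $N$. Points of $W$ with minimal image in $F(W)$ are local Pareto optima. We may therefore replace $W$ by $W\cap\{v=0\}$.

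Start in $W$. For small $\sigma$, a perturbation from $W$ followed by a backtracking steepest descent step remains in $N$. Let $y_k$ be a measurably selected point of $W$ that dominates the result of this step. By Lemma 3.1, this process satisfies (3) with some $a>0$ independent of $\sigma$. It has $\tau_G=\infty$, so statement 4 fails.

The last assertion follows from Theorem 4.7 and Proposition 4.11. ∎

## 5 Application to the test problems

In this section, Algorithm 1 uses backtracking and satisfies Assumption 1.

**The problem with two fronts.** The experiment of [4] mentioned in the introduction is posed on the unit circle, with
$$
f_1(x)=x_1^2+4x_1x_2+2x_2^2,\qquad f_2(x)=x_1+x_2 .
$$
In the angular coordinate,
$$
f_1=\tfrac32+\tfrac{\sqrt{17}}2\cos2(\theta-\theta_0),\qquad f_2=\sqrt2\cos(\theta-\tfrac\pi4),
$$
where $\theta_0=\frac\pi4+\frac12\arctan\frac14$. The $K$-critical set consists of the three disjoint arcs
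$$
[\tfrac\pi4,\theta_0],\qquad P=[\theta_0+\tfrac\pi2,\tfrac{5\pi}4],\qquad[\theta_0+\pi,\theta_0+\tfrac{3\pi}2].
$$
Their interior points are all strict local Pareto optima.

The first arc is dominated by the point $\theta_0+\pi/2$. On the third arc, reflection about $\theta_0+\pi$ preserves $f_1$ and lowers $f_2$, except at the fixed endpoint, which is dominated by $5\pi/4$. Hence the Pareto set is $P$.

For small $\epsilon>0$, the function $f_2+\epsilon f_1$ is a Morse function with two critical points. Its minimizer lies in $P$. Its maximizer satisfies (R1), because $\mathrm DF$ is injective. By Corollary 4.8, $\operatorname{dist}(x_k,P)\to0$ almost surely from every starting point. The inferior arcs are therefore excluded.

**Two Rayleigh quotients.** The second problem of [4] has $f_i(x)=x^TA_ix$ on the unit sphere of $\mathbb R^{n+1}$, with $A_i$ symmetric. We identify antipodal points. A run on the sphere projects to a descent process on this quotient whenever $R_{-x}(-\xi)=-R_x(\xi)$, which holds for the usual retractions.

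**Corollary 5.1.** *Suppose that $wA_1+(1-w)A_2$ has simple eigenvalues $\lambda_1(w)<\dots<\lambda_{n+1}(w)$ for all $w\in[0,1]$, and that none is an affine function of $w$. Then, on the projective space and from every starting point, the set of accumulation points is almost surely equal to the Pareto set.*

These hypotheses hold on an open dense set of pairs, by the noncrossing rule [22] and the second-order perturbation formula for eigenvalues.

*Proof.* Let $p_i(w)$ be the corresponding eigenvectors. They form the $K$-critical set. Put $P=p_1([0,1])$. This arc is disjoint from the others: an eigenvector for two different weights is an eigenvector for all weights, and its position in the spectrum cannot change.

The function $g_w=wf_1+(1-w)f_2$ is a Morse function whose only local minimizer is $p_1(w)$. Thus $P$ consists of Pareto optima. If $x\notin P$, the two relatively open sets
$$
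\{w\in[0,1]:f_i(x)>f_i(p_1(w))\},\qquad i=1,2,
$$
are nonempty and cover $[0,1]$. They must intersect, so $x$ is not Pareto optimal. Hence $P$ is the Pareto set.

Let $H$ be the Hessian of $g_w$ at $p_i(w)$, and let $\omega$ be the gradient of $f_1-f_2$ there. Differentiation gives
$$
\lambda_i''(w)=-\langle\omega,H^{-1}\omega\rangle,\qquad
\frac d{dw}F(p_i(w))=\lambda_i''(w)\,(1-w,-w).
$$
By analyticity, $\lambda_i''$ has finitely many zeros. Away from them, the rank and Hessian conditions in (R2) hold.

The uniqueness condition in (R2) also fails for only finitely many $w$. Otherwise, by semialgebraicity, $F(p_i(w))=F(p_j(\tilde w(w)))$ on an interval, with $\tilde w$ smooth and the two points distinct. Comparing tangents gives $\tilde w(w)=w$. Then $\lambda_i=\lambda_j$, so $i=j$, a contradiction.

Thus $g_w$ is regular for all but finitely many $w$. Corollary 4.8 gives $\Omega\subset P$. Theorem 4.7, applied to a countable dense set of weights, gives $P\subset\Omega$. ∎

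This class does contain spurious local optima. If $\lambda_2''(w)>0$ for some $w\in(0,1)$, then $H$ has index one and is negative on $H^{-1}\omega$. It is therefore positive definite on $\ker\mathrm DF=\omega^\perp$, so $p_2(w)$ is a strict local Pareto optimum outside $P$. This occurs on a nonempty open set of pairs, for example near a pair for which $A_1-A_2$ couples only the two lowest eigenvectors of $A_1+A_2$.

## 6 Conclusion and future work

We studied how small random perturbations remove local Pareto optima on compact manifolds. For generic smooth problems, a method with sufficient decrease benefits from any scalarization without spurious second-order stationary points, although it never uses that scalarization. The expected escape time is $O(\sigma^{-2})$, and this order is sharp. For generic problems with two objectives and dimension at least two, traps are the only obstruction for this class of methods.

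We have not proved that saturated sets generically contain traps when there are three or more objectives. Such a result would extend Theorem 4.12. It also remains open whether a different perturbation can give useful bounds in the dimension, and which traps a particular line search can leave.
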